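# A Short Proof of Penalty Exactness and Convergence for Resilient Dispatch in Lossy Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note, we revisit the penalty formulation and the distributed algorithm of Zholbaryssov, Fooladivanda and Domínguez-García for dispatching a lossy microgrid. For a feasible dispatch problem, we show that the nodal prices of least norm are bounded by $L/\beta$, where $L$ is the Lipschitz constant of the cost and $\beta$ is the least gain of a simple path. One identity then gives exactness of the penalties, with the original weights. The two-sided formulation solved by the algorithm is exact for all convex costs. The formulation that penalizes each line only once is exact for nondecreasing costs, and the one-sided formulation is exact under a cut condition, strictly increasing costs and nonnegative losses. We also prove convergence under bounded runs of packet drops, for square-summable, nonsummable stepsizes, provided that the generation iterates are bounded, as they are for quadratic costs. Examples show that the qualifications added to the original statements cannot be omitted.

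*Keywords:* exact penalties, economic dispatch, networks with gains, distributed subgradient methods

## 1. Introduction

The distributed energy resources (DERs) in a microgrid must meet the demand at least cost, over lines that dissipate power and have limited capacity. Without a central controller, their set-points have to be computed over communication links that may drop packets. The authors in [1] replace the constraints of this problem with nonsmooth penalties, and apply a distributed subgradient method. Their main result is that explicit penalty weights preserve the optimal dispatch [1, Propositions 1–3], so that the method solves the original problem [1, Section 3.3].

Exactness is obtained in [1] from a chain of three arguments. The first projects onto the feasible set and relies on an error bound, justified there by the physical meaning of a loss factor. The second projects onto the capacity limits. The third repeatedly pushes surplus power through the network. For convergence, the reader is referred to the steps of [2]. We are not aware of another proof of these results; the later work [3] uses the same communication protocol, but treats a different algorithm and strongly convex costs.

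Our tools are classical. For convex programs, penalties are exact once their weights exceed the Lagrange multipliers (see, e.g., [4]). Explicit weights are given in [5] for lossless dispatch with a single balance equation, and multiplier bounds are used for a similar purpose in [6]. Multipliers of least norm are studied in [7], and rescaling dual variables while preserving tight arcs is standard for flows with gains (see, e.g., [8]). In the convergence proof, we borrow the idea of accounting for mass in transit from robust consensus [9], and finish with the usual subgradient estimate (see, e.g., [2, 10]).

We proceed in three steps. First, we bound the prices of least norm: if one were too large, a group of them could be scaled down. Second, we write the penalized cost as a sum of terms that an optimal dispatch minimizes simultaneously. This treats all the formulations together, with no error bound and no rerouting of power. Third, we attach to each line one quantity that communication leaves unchanged, which removes the need for any consensus theory. Beyond elementary convexity, the only result we quote is the existence of multipliers for linear constraints.

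Some statements in [1] are false without qualification, and ours differ from them in four places.

1. In a meshed network, the loss factor must refer to the worst route. Its estimate through the graph diameter in [1, (6)] is valid for radial networks, but cannot be used in general.
2. The line weight in [1, Proposition 2] suffices for the problem that the algorithm solves, in which both ends of a line pay the penalty. If the penalty is paid once, we need nondecreasing costs or twice the weight.
3. The proof of [1, Proposition 3] uses strictly increasing costs and nonnegative losses. We list these as hypotheses.
4. The iterates need not be bounded for costs that grow faster than quadratically.

Section 4 gives a counterexample for each point.

## 2. Preliminaries

In this section, we recall the model of [1] and fix the notation.

### 2.1. Physical Layer

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n$ nodes, and let $\vec{\mathcal E}$ be an orientation of its lines. Node $i$ injects power $P_i$ and has neighbor set $\mathcal N_i$. Line $(i,j)\in\vec{\mathcal E}$ has a gain $\alpha_{ij}\in(0,1]$; it draws $\phi_{ij}$ from $i$ and delivers $\alpha_{ij}\phi_{ij}$ to $j$. The variables are $x=(P,\phi)$, with one flow per oriented line. We abbreviate $\phi_{ji}:=-\alpha_{ij}\phi_{ij}$, so that the loss on the line is $\phi_{ij}+\phi_{ji}$ and the balance at node $i$ is

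$$b_i(x):=P_i-\sum_{j\in\mathcal N_i}\phi_{ij}.$$

The *gain of a path* is the product of $\alpha_{ij}$ over the lines traversed forward and $1/\alpha_{ij}$ over those traversed backward. It is the change in load served at the last node per unit change in generation at the first. The *minimum generation loss factor* $\beta$ is the least gain of a simple path, a one-node path having gain $1$.

For a radial network, this is the constant of [1], and $\beta\ge\underline\alpha^{\delta}$, where $\underline\alpha$ is the least line gain and $\delta$ is the diameter. For a meshed network, the definition in [1] leaves the route unspecified, and we take the worst one. In all cases, $\beta\ge\underline\alpha^{n-1}$.

### 2.2. Economic Dispatch Problem

Let $I_i=[\underline P_i,\overline P_i]$ and $J_{ij}=[\underline\phi_{ij},\overline\phi_{ij}]$ be the ranges of the injections and flows, and let $\mathcal X$ be the product of these intervals. Each node has a convex cost $f_i:\mathbb R\to\mathbb R$. At a load, $I_i$ is a single point and $f_i\equiv0$. The dispatch problem is

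$$\textbf{DOD1}:\quad\min_{x\in\mathcal X}\ f(P):=\sum_i f_i(P_i)\quad\text{subject to}\quad b(x)=0.$$

Throughout, we assume that it is feasible; by compactness, it then has a minimizer.

Let $L$ be a Lipschitz constant of $f$ on $\prod_iI_i$ in the Euclidean norm. We only use the fact that each $f_i$ is $L$-Lipschitz on $I_i$. Let $L_\nu$ be such that each $f_i$ is $L_\nu$-Lipschitz on some open interval containing $I_i$.

### 2.3. Cyber Layer

Neighbors transmit to each other in periods $k=0,1,\dots$, and packets may be lost. In each direction of each line, at least one packet arrives in any $B$ consecutive periods. The two directions need not succeed in the same period.

## 3. Optimal Dispatch Over Unreliable Communication Networks

In this section, we bound the nodal prices, deduce that the penalties are exact, and then analyze the algorithm.

### 3.1. Nodal Prices

Fix a minimizer $x^*=(P^*,\phi^*)$ of DOD1. For $\pi\in\mathbb R^n$ and $(i,j)\in\vec{\mathcal E}$, define $c_{ij}:=\pi_i-\alpha_{ij}\pi_j$. Then,

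$$f(P)-\pi^\top b(x)=\sum_i\big(f_i(P_i)-\pi_iP_i\big)+\sum_{(i,j)\in\vec{\mathcal E}}c_{ij}\phi_{ij}.\tag{1}$$

We call $\pi$ a *price vector* if $x^*$ minimizes (1) over $\mathcal X$, that is, if

$$P_i^*\text{ minimizes }f_i(t)-\pi_it\text{ over }I_i,\quad i\in\mathcal V,\tag{2}$$

$$\phi_{ij}^*\text{ minimizes }c_{ij}t\text{ over }J_{ij},\quad(i,j)\in\vec{\mathcal E}.\tag{3}$$

Note that (3) depends only on the sign of $c_{ij}$, and holds trivially if $c_{ij}=0$.

We use the multiplier theorem for linear constraints [11, Corollary 28.2.2] in the following form: if $x^*$ minimizes an everywhere finite convex function $F$ over $\{x\in\mathcal X:Ax=0\}$, where $\mathcal X$ is a polyhedron, then $x^*$ minimizes $F(x)-\pi^\top Ax$ over $\mathcal X$ for some $\pi$. Thus, price vectors exist. They form a closed set, so one of them has least Euclidean norm.

**Lemma 1.** A price vector $\pi$ of least norm satisfies $|\pi_i|\le L/\beta$ for all $i$. If every $f_i$ is nondecreasing on $I_i$, then also $\pi\ge0$.

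*Proof.* Suppose that $|\pi_r|>L/\beta$. Call a line *tight* if $c_{ij}=0$, and let $\mathcal S$ be the component of $r$ in the graph of tight lines. For $i\in\mathcal S$, we have $\pi_i=g\pi_r$, where $g\ge\beta$ is the gain of a simple tight path from $i$ to $r$. Hence, $|\pi_i|>L$, so $f_i(t)-\pi_it$ is strictly monotone on $I_i$, in a direction determined by the sign of $\pi_i$.

Multiply the prices in $\mathcal S$ by $1-\epsilon$, with $\epsilon>0$ small. They keep their signs and still exceed $L$ in magnitude, so (2) persists. A tight line has both ends or neither end in $\mathcal S$, so it stays tight. Every other $c_{ij}$ keeps its sign. Thus, (3) persists as well, and we have a price vector of smaller norm, a contradiction.

For nondecreasing costs, replace each $\pi_i$ by $[\pi_i]^+:=\max(\pi_i,0)$. If $\pi_i<0$, then (2) forces $P_i^*=\underline P_i$, which also minimizes $f_i$ on $I_i$; so (2) persists. So does (3), because $[\pi_i]^+-[\alpha_{ij}\pi_j]^+$ is zero or has the sign of $c_{ij}$. By minimality of the norm, $\pi\ge0$. □

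### 3.2. Exact Penalties

For a function $p$ and a weight $\Lambda$, define

$$\Phi(x):=f(P)+\gamma\sum_ip(b_i(x))+\mu\sum_i\operatorname{dist}(P_i,I_i)+\Lambda\sum_{(i,j)\in\vec{\mathcal E}}\operatorname{dist}(\phi_{ij},J_{ij}).$$

Each of the four penalized problems in [1] minimizes $\Phi$, with the following choices.

| Problem | $p(t)$ | $\Lambda$ | Domain |
|---|---|---|---|
| DOD2 | $\lvert t\rvert$ | irrelevant | $\mathcal X$ |
| DOD3 | $\lvert t\rvert$ | $\lambda$ | all $x$ |
| DOD | $\lvert t\rvert$ | $2\lambda$ | all $x$ |
| DOD′ | $\max(-t,0)$ | $2\lambda$ | all $x$ |

The last two are the problems solved by the distributed algorithm; the factor $2$ arises because both ends of a line penalize its flow.

For DOD′ only, we need two assumptions. The first is [1, Assumption 1]. The second collects the properties used in the proof of [1, Proposition 3]. For $(i,j)\in\vec{\mathcal E}$, let $\overline\phi_{ji}:=-\alpha_{ij}\underline\phi_{ij}$ denote the upper limit of $\phi_{ji}$.

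**Assumption 1.** For every nonempty $\mathcal S\subseteq\mathcal V$ that induces a connected subgraph, including $\mathcal S=\mathcal V$,

$$\sum_{i\in\mathcal S}\underline P_i<\sum_{i\in\mathcal S}\ \sum_{j\in\mathcal N_i\setminus\mathcal S}\overline\phi_{ij}.$$

**Assumption 2.** Every $f_i$ is strictly increasing on $I_i$ (a vacuous condition at loads), and all line losses are nonnegative at some minimizer of DOD′.

**Theorem 1.** Let DOD1 be feasible, and let $\gamma>L/\beta$, $\lambda>\gamma$ and $\mu>\gamma+L_\nu$. Then, the following problems have exactly the same minimizers as DOD1:

(a) DOD2 and DOD;

(b) DOD3, if every $f_i$ is nondecreasing on $I_i$, or if $\lambda>2\gamma$;

(c) DOD′, under Assumptions 1 and 2.

*Proof.* Take $\pi$ from Lemma 1. Then, $|\pi_i|<\gamma$ and $|c_{ij}|<2\gamma$. For nondecreasing costs, $0\le\pi_i<\gamma$, and so $|c_{ij}|<\gamma$. Hence, $|c_{ij}|<\Lambda$ for each of DOD, DOD3 and DOD′. By (1),

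$$\begin{aligned}\Phi(x)={}&\sum_i\Big(f_i(P_i)-\pi_iP_i+\mu\operatorname{dist}(P_i,I_i)\Big)\\&+\sum_{(i,j)\in\vec{\mathcal E}}\Big(c_{ij}\phi_{ij}+\Lambda\operatorname{dist}(\phi_{ij},J_{ij})\Big)\\&+\sum_i\Big(\gamma p(b_i(x))+\pi_ib_i(x)\Big).\end{aligned}\tag{4}$$

By convexity, the slopes of $f_i$ are at least $-L_\nu$ to the right of $I_i$, and at most $L_\nu$ to its left. Since $\mu>L_\nu+|\pi_i|$ and $\Lambda>|c_{ij}|$, each term of the first two sums strictly increases as its variable moves away from its interval. By (2)–(3), each of these terms is therefore minimized at $x^*$. The terms of the third sum are nonnegative and vanish at $x^*$.

Thus, $\min\Phi=f(P^*)$, and every minimizer of DOD1 attains this value. Conversely, a minimizer $x$ of $\Phi$ must minimize every term of (4), so

$$x\in\mathcal X,\qquad\gamma p(b_i(x))+\pi_ib_i(x)=0\quad\text{for all }i.\tag{5}$$

It remains to show that $b(x)=0$, since then $x$ is feasible and $f(P)=\Phi(x)=f(P^*)$.

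For $p(t)=|t|$, this follows from (5) and $|\pi_i|<\gamma$, which settles DOD and DOD3. It also settles DOD2, which is DOD restricted to a set containing all its minimizers.

For DOD′, (5) gives $b_i(x)\ge0$ and $\pi_ib_i(x)=0$, so it suffices to show that no price is zero. Suppose otherwise, and let $\mathcal S$ be a component of the subgraph induced by the nodes with zero price. Consider the minimizer $x$ in Assumption 2, which minimizes every term of (4). For $i\in\mathcal S$, strict monotonicity gives $P_i=\underline P_i$. A neighbor $j\notin\mathcal S$ of $i$ has $\pi_j>0$, so $c_{ij}<0$ or $c_{ji}>0$, according to the orientation of the line. Either way, $\phi_{ij}=\overline\phi_{ij}$. Since the losses inside $\mathcal S$ are nonnegative,

$$0\le\sum_{i\in\mathcal S}b_i(x)\le\sum_{i\in\mathcal S}\underline P_i-\sum_{i\in\mathcal S}\ \sum_{j\in\mathcal N_i\setminus\mathcal S}\overline\phi_{ij},$$

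contrary to Assumption 1. □

The growth condition [1, (15)] was not needed. Also, we showed that $x^*$ minimizes DOD′ without using the condition on losses. That condition therefore holds whenever some optimal dispatch has nonnegative losses, for instance if $\underline\phi_{ij}\ge0$ on every line with $\alpha_{ij}<1$.

### 3.3. Distributed Algorithm With Asynchronous Exchange

For DOD and DOD′, we have $\Phi=\sum_ih_i$, where

$$h_i(x):=f_i(P_i)+\gamma p(b_i(x))+\mu\operatorname{dist}(P_i,I_i)+\lambda\sum_{e\in\vec{\mathcal E}:\,i\in e}\operatorname{dist}(\phi_e,J_e).$$

Node $i$ stores $P_i[k]$ and a copy of each incident flow. In period $k$, it computes a subgradient $d_i[k]$ of $h_i$ at these values, and subtracts $s[k]d_i[k]$ from them, where $s[k]>0$ is the stepsize.

In addition, the copies are reconciled by the acknowledgement protocol [1, (30)–(37)]. Fix a line $(i,j)\in\vec{\mathcal E}$. Let $u$ and $v$ be the copies of its flow at $i$ and $j$, and let $d_u$ and $d_v$ be the corresponding components of $d_i$ and $d_j$. Round $r=1,2,\dots$ consists of two events:

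- In period $\sigma_r$, node $j$ receives $u[\sigma_r]$ and adds $\Delta_r:=(u[\sigma_r]-v[\sigma_r])/2$ to its copy.
- In period $\tau_r$, node $i$ receives the acknowledgement and subtracts the same $\Delta_r$ from its copy.

That is,

$$\begin{aligned}u[k+1]&=u[k]-s[k]d_u[k]-\textstyle\sum_r\Delta_r\mathbf 1\{k=\tau_r\},\\v[k+1]&=v[k]-s[k]d_v[k]+\textstyle\sum_r\Delta_r\mathbf 1\{k=\sigma_r\}.\end{aligned}\tag{6}$$

We adopt the causal convention that a reply can be received from the next period onward. Each event then occurs at the first successful transmission in the required direction after the previous event. Hence,

$$\sigma_r\le\tau_r<\sigma_{r+1}\le\sigma_r+2B.\tag{7}$$

We allow $\tau_r=\sigma_r$ in (7) so as to cover also the iterations [1, (19)–(21), (26)–(28)] with simultaneous exchange.

**Lemma 2.** Let $E[k]:=\sum_{t=k-4B}^{k-1}s[t]$, with $s[t]:=0$ for $t<0$. Under (6)–(7), there is a sequence $z[k]$ such that

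$$z[k+1]=z[k]-\tfrac12s[k]\big(d_u[k]+d_v[k]\big),\tag{8}$$

and both $u[k]$ and $v[k]$ are within $(\gamma+\lambda)E[k]$ of $z[k]$ for all $k>\sigma_2$.

*Proof.* Let $q[k]$ be the correction in transit: $q[k]=\Delta_r$ if $\sigma_r<k\le\tau_r$, and $q[k]=0$ otherwise. Then, $u-q$ obeys the first equation of (6) with $\sigma_r$ in place of $\tau_r$. Define

$$z:=\tfrac12(u-q+v),\qquad w:=\tfrac12(u-q-v).$$

The corrections cancel in $z$, which gives (8). Since $w[\sigma_r]=\Delta_r$, the correction in period $\sigma_r$ resets $w$ to zero, and only the subgradient steps remain. As $|d_u|,|d_v|\le\gamma+\lambda$,

$$|w[k]|\le(\gamma+\lambda)\sum_{t=\sigma_r}^{k-1}s[t],\qquad\sigma_r<k\le\sigma_{r+1}.$$

For such $k$ and $r\ge2$, both $v-z=-w$ and $u-z=w+q$ have magnitude at most

$$|w[k]|+|w[\sigma_r]|\le(\gamma+\lambda)\sum_{t=\sigma_{r-1}}^{k-1}s[t].$$

By (7), $\sigma_{r-1}\ge k-4B$. □

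**Theorem 2.** Consider the algorithm for DOD or DOD′, under the corresponding hypotheses of Theorem 1. Let (7) hold on every line, and let $\sum_ks[k]=\infty$ and $\sum_ks^2[k]<\infty$. If $P[k]$ is bounded, then the injections and all flow copies converge to the coordinates of a single minimizer of DOD1. Boundedness holds for every initial condition if the subgradients of each $f_i$ grow at most linearly, as for quadratic or globally Lipschitz costs.

*Proof.* Let $x[k]$ consist of $P[k]$ and the values $z[k]$ of all lines. By Lemma 2, $d_i[k]$ is a subgradient of $h_i$ at a point that differs from $x[k]$ only in the flows, and by $O(E[k])$. Since $h_i$ is globally Lipschitz in the flows, for any minimizer $y$ of $\Phi$,

$$d_i[k]^\top(x[k]-y)\ge h_i(x[k])-h_i(y)-O(E[k]).$$

The subgradients are bounded because $P[k]$ is. We use the norm $\|x\|^2:=\|P\|_2^2+2\|\phi\|_2^2$, which compensates for the factor $\frac12$ in (8). Expanding the square gives, for some constant $K$ and all large $k$,

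$$\|x[k+1]-y\|^2\le\|x[k]-y\|^2-2s[k]\big(\Phi(x[k])-\Phi(y)\big)+Ks[k]\big(s[k]+E[k]\big).$$

The last term is summable, since $2s[k]s[t]\le s^2[k]+s^2[t]$. Hence, $\|x[k]-y\|$ converges for every minimizer $y$, and $\sum_ks[k](\Phi(x[k])-\min\Phi)<\infty$.

As $\sum_ks[k]=\infty$, the bounded sequence $x[k]$ has a cluster point that minimizes $\Phi$. Taking this point as $y$ shows that $x[k]\to y$. The copies have the same limits because $E[k]\to0$, and $y$ solves DOD1 by Theorem 1.

For the last claim, choose $R\ge1$ with $I_i\subseteq[-R,R]$. Since $s[k]\to0$, linear growth implies that the step in $P_i$ eventually has length at most $1+|P_i[k]|$. If $|P_i[k]|>R$, this is at most $2|P_i[k]|$, and the step points toward the origin because $\mu>\gamma+L_\nu$. Therefore, $|P_i[k+1]|\le\max(|P_i[k]|,2R+1)$ for all large $k$. □

## 4. Numerical Examples

In this section, we show that none of the four qualifications in Section 1 can simply be dropped.

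**Example 1 (loss factor).** Consider a triangle with lines $(1,2)$, $(2,3)$ and $(1,3)$, all of gain $1/2$. Node 1 is a DER with $f_1(t)=|t|$ and $I_1=[0,10]$. The loads are $P_2=0$ and $P_3=-1$, and the line limits are $J_{13}=[0,1]$ and $J_{12}=J_{23}=[0,10]$.

Feasibility forces $P_1=4-\phi_{13}$, and the optimal cost is $3$. The point with $P_1=\phi_{13}=1$ and $\phi_{12}=\phi_{23}=0$ has DOD2 cost $1+\gamma/2$, so exactness fails for every $\gamma<4$. Here, $L/\beta=4$, whereas $L/\underline\alpha^\delta=2$. Thus, no larger value of $\beta$ is admissible in this network.

**Example 2 (line weight in DOD3).** Join two DERs by a lossless line with $J_{12}=[0,1]$. Let $I_1=I_2=[-2,2]$, $f_1(t)=|t-2|$ and $f_2(t)=|t+2|$. Then, $L=\sqrt2$, $L_\nu=\beta=1$, and the optimal cost is $2$.

The weights $\gamma=1.5$, $\lambda=1.75$ and $\mu=3$ satisfy all the hypotheses of [1, Proposition 2], with $\nu_i=5$ there. However, the infeasible point $P=(2,-2)$, $\phi_{12}=2$ has DOD3 cost $1.75$.

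**Example 3 (both parts of Assumption 2).** In Example 1, replace $f_1$ by zero. Raising $P_1$ slightly at a feasible point gives an unbalanced minimizer of DOD′.

Alternatively, keep $f_1(t)=|t|$ and let every line have limits $[-10,10]$, which permits negative losses. With $P_1=0$ and $(\phi_{12},\phi_{23},\phi_{13})=(-t,-t/2,t)$, we have $b=(0,0,t/4-1)$. The choice $t=4$ is feasible, while $t=8$ gives an unbalanced minimizer of DOD′. Assumption 1 holds in both variants.

**Example 4 (boundedness).** Let $f_i(t)=t^4$ at some DER, $s[k]=1/(k+1)$, and $|P_i[0]|^3\ge\max(1,\gamma+\mu)$. If $|P_i[k]|\ge2^k|P_i[0]|$, the next step in $P_i$ has length at least $3|P_i[k]|^3/(k+1)\ge3|P_i[k]|$. By induction, $|P_i[k]|$ at least doubles in every period.

## 5. Conclusion

We have derived the exact penalty results of [1], with the corrections that the examples require, from one bound on the prices of least norm and the identity (4). For bounded generation iterates and square-summable, nonsummable stepsizes, convergence under packet drops follows by accounting for the correction in transit on each line. The constant and adaptive stepsize rules tested in [1] are not analyzed here.
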